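\documentclass[letterpaper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled]{algorithm2e}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Reg}{\mathcal{R}}

\title{Minimax Regret of Sensor Scheduling in Intrusion Detection Games\\ with Unknown Detection Probabilities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the repeated intrusion detection game of Bhargav, Sundaram and Ghasemi. A defender points each of $p$ sensors, whose detection probabilities are unknown, in one of $d$ directions, and an intruder takes one of $n$ paths. Their bound on the regret relative to the value of the game is $\tilde O(pV\sqrt{dnT})$, where $V$ bounds the number of nodes of a path that one sensor covers. We show that the minimax regret is of order $p\,(V+\sqrt V\log T+\sqrt{\min\{\kappa,V\}T})$ for every horizon $T$, where $\kappa$ bounds the difference in cost between two orientations of a sensor. Thus the numbers of orientations and paths can be removed from the bound, and growth like $\sqrt T$ is caused only by unequal orientation costs. When these costs are equal, the regret is logarithmic uniformly over all games, with no gap or uniqueness assumption, and we determine its leading constant exactly. Our algorithm solves one convex program of polynomial size per round, and its guarantees hold in expectation and with high probability against any adaptive intruder.
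\end{abstract}

\textbf{Keywords:} Sensor Scheduling, Zero-Sum Games, Online Learning, Minimax Regret

\section{Introduction}
A surveillance system with steerable sensors must repeatedly decide where each of them should point. Against a strategic intruder the schedule has to be randomized. The right randomization depends on the reliability of each sensor, which is often unknown at deployment and has to be learned from the intrusions themselves.

Bhargav, Sundaram and Ghasemi \cite{bsg} formulated this task as a repeated zero-sum game and measured the defender's regret $\Reg_T$ against the value of the game. For $p$ heterogeneous sensors, $d$ orientations and $n$ paths, their main guarantee \cite[Theorem 9]{bsg} is that, for $T\ge pdn\ge2$ and with high probability,
\begin{equation}\label{eq:old}
\Reg_T\le 1+\frac{p\bar V}{1-\bar p}\sqrt{2dnT\log(4T^2pdn)}.
\end{equation}
Here $\bar V$ bounds the number of nodes of a path covered by one sensor, and $\bar p$ bounds the detection probabilities. For identical sensors they obtain a bound of order $V_{max}\sqrt{T\log T}$, where $V_{max}$ bounds the total coverage of a path \cite[Theorem 6]{bsg}. In this paper, we replace both bounds by the optimal ones.

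\subsection{Related Work}
We describe the closest results, and then the sources of the ideas that we use.

\noindent\textbf{Intrusion Detection Games:} Our model is that of \cite{bsg}. Its authors later studied a version without costs, for which they gave a faster equilibrium solver and a sensor placement algorithm \cite{bgs}. Those results concern known detection probabilities. We are not aware of an earlier regret lower bound for this game.

\noindent\textbf{Regret Relative to the Game Value:} The bound \eqref{eq:old} adapts the optimistic algorithm of O'Donoghue, Lattimore and Osband \cite{olo}. Maiti, Jamieson and Ratliff \cite{mjr} showed that this algorithm, and also playing the empirical equilibrium, can have regret $\Omega(\sqrt T)$ in well-conditioned $2\times2$ games. By reacting to the opponent's actions, they obtained instance-dependent polylogarithmic regret under full-matrix feedback, and under bandit feedback for $2\times2$ games. Zhang \cite{zhang} proved a bound $C(A)\log^2(eT)$ for every matrix game $A$ with unbiased bandit feedback and observed actions. Ito et al.\ \cite{ito} proved instance-dependent logarithmic bounds against the weaker pure maximin benchmark. The constants in these logarithmic and polylogarithmic bounds depend on the unknown matrix, which in our problem has $d^p$ rows. They cannot be uniform over matrix games, since these include stochastic bandits. Our logarithmic bound is uniform over a class of games with mixed and possibly degenerate equilibria, and it is linear in $p$.

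\noindent\textbf{Techniques:} The idea of offsetting estimation error by reacting to the opponent's play comes from \cite{mjr,zhang}, and deliberately biased parameter estimates go back to Kumar and Becker \cite{kb}. Our update combines step sizes for strongly convex losses \cite{hak} with an implicit step \cite{kulis}. Its optimistic floor is modeled on MOSS \cite{moss}, and we handle the floor in the manner of the constraint reduction of \cite{co}. Our lower bound uses an informed player who reveals information slowly, as in repeated games with incomplete information \cite{am}. We analyze this player with the van Trees inequality \cite{gl}, which has been used for logarithmic regret lower bounds in dynamic pricing \cite{br}.

\subsection{Contributions}
First, we reduce the regret of the game to a sum of scalar tracking errors, one for each sensor (Lemma \ref{lem:decouple}). The reduction involves no condition number of the equilibrium. Second, we give an algorithm that controls these errors (Theorem \ref{thm:upper}). For arbitrary costs it improves the leading term of \eqref{eq:old} by a factor of order at least $\sqrt{dn\bar V}$, and for equal orientation costs it has no $\sqrt T$ term. Finally, we prove that its expected regret is minimax optimal up to a constant factor, jointly in the horizon, the number of sensors, the coverages and the cost differences (Theorem \ref{thm:minimax}). For equal orientation costs the leading constants also agree.

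\section{Problem Formulation}
Sensors are indexed by $q\in[p]$, orientations by $k\in[d]$, and the intruder's paths through a graph by $j\in[n]$. In orientation $k$, sensor $q$ costs $c^q_k\ge0$ and covers $V^q_{kj}$ nodes of path $j$. Path $j$ costs the intruder $r_j\ge0$. These data are known. Each covered node of the chosen path gives sensor $q$ one \emph{trial}, in which it detects the intruder with an unknown probability $p_{detect,q}$.

\medskip
\noindent\textbf{Assumption 1:} All trials are independent, and $p_{detect,q}$ lies in a known interval $[p_{min,q},p_{max,q}]$ with $0<p_{min,q}<p_{max,q}<1$.
\medskip

Fix $\nu>0$ such that $p_{min,q}$, $p_{max,q}-p_{min,q}$ and $1-p_{max,q}$ are at least $\nu$ for all $q$. Throughout, $C$ denotes a constant depending only on $\nu$, and $C_0$ an absolute constant. Both may change from line to line.

We call $\mu_q=-\log(1-p_{detect,q})$ the \emph{strength} of sensor $q$, and write $[\mu_q^-,\mu_q^+]$ for its range. The zero-sum form of the game in \cite{bsg} assigns to a joint orientation $i=(k_1,\dots,k_p)$ and a path $j$ the defender's loss
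\[
A_{ij}=\sum_{q=1}^p\big(c^q_{k_q}-\mu_qV^q_{k_qj}\big)-r_j .
\]
Its value is $V_A^*=\min_x\max_y x^\top Ay$, over mixed strategies $x$ and $y$.

In round $t$ the defender chooses $x_t$. The intruder chooses $y_t$, possibly using $\mu$, the history and $x_t$. Then $i_t\sim x_t$ and $j_t\sim y_t$ are drawn independently, and the defender observes $j_t$ and the outcomes of all trials. The horizon $T$ is known, and the regret is
\[
\Reg_T=\sum_{t=1}^T\big(x_t^\top Ay_t-V_A^*\big).
\]
Our bounds are stated in terms of integers $\bar V_q\ge1$ and reals $\kappa_q\ge0$ such that
\begin{equation}\label{eq:class}
\max_{k,j}V^q_{kj}\le\bar V_q,\qquad \max_kc^q_k-\min_kc^q_k\le\kappa_q .
\end{equation}
We also write
\[
\rho_q=\min\Big\{\bar V_q,\frac{\kappa_q}{\mu_q^-}\Big\},\qquad K_q=\frac1{1-p_{max,q}},\qquad \sigma_q=\sqrt{\frac{p_{max,q}}{1-p_{max,q}}}.
\]

\begin{definition}[Minimax Regret]
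Fix $p$, the intervals in Assumption 1, and $(\bar V_q,\kappa_q)_{q\le p}$. The minimax regret is
\[
\Reg_T^*=\sup_{\text{game}}\ \inf_{\text{defender}}\ \sup_{\mu,\ \text{intruder}}\E[\Reg_T],
\]
where the first supremum is over all $d$, $n$, graphs, coverages and costs satisfying \eqref{eq:class}.
\end{definition}

\begin{remark}
We do not rescale $A$ to $[0,1]$, so regret is measured in log-probability of missed detection plus cost. These are the units in which the factor $\bar V/(1-\bar p)$ of \eqref{eq:old} arises. The case $\kappa_1=\dots=\kappa_p=0$, which we call \emph{equal orientation costs}, allows arbitrary path costs and different costs for different sensors. It includes the model of \cite{bgs}.
\end{remark}

Proofs are collected in Appendix \ref{app:proof}.

\section{Scheduling with Coverage Prices}
In this section, we describe how the defender plays a single round. By the minimax theorem,
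\[
V_A^*=\max_y\Big\{\sum_{q=1}^p\min_k\big(c^q_k-\mu_q(V^qy)_k\big)-r^\top y\Big\}.
\]
With equal orientation costs, the minimizing $k$ does not depend on $\mu_q$. The value is then a maximum of affine functions of $\mu$, and is therefore convex. We use a quantitative form of this observation that holds for all costs.

The defender replaces each unknown $\mu_q$ by a \emph{price function} $P^q:[0,\bar V_q]\to[\mu^-_q,\mu^+_q]$, which is continuous and nondecreasing. Put $W^q(a)=\int_0^aP^q(s)\,ds$. For distributions $x^1,\dots,x^p$ on $[d]$ and $y$ on $[n]$, define
\begin{equation}\label{eq:saddle}
L(x,y)=\sum_{q=1}^p\sum_{k=1}^dx^q_k\Big(c^q_k-W^q\big((V^qy)_k\big)\Big)-r^\top y .
\end{equation}
This function is continuous, affine in $x$ and concave in $y$, so it has a saddle point $(x,y^\circ)$ with $x$ minimizing. We identify $x$ with the product distribution on joint orientations. We define the \emph{forecast coverage} of sensor $q$, and two associated prices, by
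\begin{equation}\label{eq:forecast}
g_q=\Big(\max_k(V^qy^\circ)_k-\rho_q\Big)_+,\qquad w_q=P^q(g_q),\qquad w_q'=P^q(g_q+\rho_q),
\end{equation}
where $(a)_+=\max\{a,0\}$.

\begin{lemma}\label{lem:decouple}
For every admissible $\mu$ and every mixed strategy $y$, with $m_q=(x^q)^\top V^qy$,
\[
x^\top Ay-V_A^*\le\sum_{q=1}^p\Big[(w_q-\mu_q)(m_q-g_q)+\rho_q(\mu_q-w_q)_++(w_q'-w_q)m_q\Big].
\]
\end{lemma}

When $\rho_q=0$, only the first term remains. It is the error of the price multiplied by the error of the forecast. The defender observes an unbiased sample of the second factor, and can therefore correct the price by gradient steps.

\begin{remark}
The strategy $y^\circ$ minimizes $r^\top y+\sum_qv_q$ over $y$ in the simplex and $v\in\mathbb R^p$, subject to the $pd$ convex constraints $v_q\ge W^q((V^qy)_k)-c^q_k$. The $x^q_k$ are the multipliers of these constraints. In our algorithm, each $W^q$ is piecewise quadratic with at most three pieces. The $d^p$ joint orientations are never enumerated. As in the regret analysis of \cite{bsg}, we assume that the problem of each round is solved exactly.
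\end{remark}

\section{Online Learning of Prices for Unknown Sensor Models}
In this section, we specify the price functions and bound the resulting regret. Every sensor follows the same rule, so we omit the index $q$. Given a confidence parameter $h\ge1$, set
\[
\lambda=\frac{2\sqrt{\bar V}}{\sigma},\qquad \gamma=\frac12\sqrt{\frac{h}{h+\log T}},\qquad \beta=\frac12+\gamma .
\]
Let $M_t$ be the number of trials of the sensor in round $t$, let $Z_t$ be the number of misses among them, and put $N_t=\sum_{s<t}M_s$. Round $t$ is \emph{active} for the sensor if $N_t\ge\bar V$. In an active round, let $\hat\mu_t=-\log(1-\tilde p_t)$, where $\tilde p_t$ is the detection frequency in the first $N_t$ trials, clipped to $[p_{min},p_{max}]$. We write $\Pi$ for the projection onto $[\mu^-,\mu^+]$.

The price has two ingredients. The first is a \emph{floor} $\ell_t$, which controls the second term in Lemma \ref{lem:decouple}. In an active round we take $\ell_t=\mu^-$ if $\rho=0$, and otherwise
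\begin{equation}\label{eq:floor}
\ell_t=\Pi\Big(\hat\mu_t+K\epsilon\big[(\tau/N_t)^{3/4}-2\big]\Big),\qquad \tau=\rho T,\quad \epsilon=\sqrt{h/\tau}.
\end{equation}
The second is a real state $z_t$, which is set to $\hat\mu_t$ in the first active round. The price function is
\begin{equation}\label{eq:price}
P_t(a)=\max\Big\{\ell_t,\ \Pi\Big(z_t+\frac{a}{\lambda N_t}\Big)\Big\}.
\end{equation}
Given the forecast $g_t$, put $\zeta_t=\Pi(z_t+g_t/(\lambda N_t))$ and $\chi_t=\mathbf 1\{\zeta_t\ge\ell_t\}$. The state is updated by
\begin{equation}\label{eq:update}
z_{t+1}=\zeta_t-\frac{\chi_tM_t}{\lambda N_t}-\frac{\beta}{N_t}\Big(M_t(\zeta_t-\hat\mu_t-1)+e^{\hat\mu_t}Z_t\Big).
\end{equation}
Away from the floor and the endpoints, the state thus moves by $(g_t-M_t)/(\lambda N_t)$, so a sensor is valued less when the intruder crosses it more often than forecast. The last term of \eqref{eq:update} pulls the state towards the true strength.

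\begin{algorithm}[!h]
\caption{Coverage Tracking}\label{alg:ct}
\KwData{Coverages, costs, the intervals of Assumption 1, horizon $T$, parameter $h\ge1$}
\For{$t=1,\dots,T$}{
For each inactive sensor, set $\ell_t=\mu^+$ and $P_t\equiv\mu^+$\\
For each active sensor, compute $\ell_t$ and define $P_t$ by \eqref{eq:price}\\
Compute a saddle point $(x_t,y_t^\circ)$ of \eqref{eq:saddle} and the forecasts \eqref{eq:forecast}\\
Play $i_t\sim x_t$ and record $(M_t,Z_t)$ for each sensor\\
For each active sensor, update the state by \eqref{eq:update}
}
\end{algorithm}

\begin{theorem}\label{thm:upper}
Let Assumption 1 and \eqref{eq:class} hold. For all $T\ge1$ and $h\ge1$, all detection probabilities and every intruder, Algorithm \ref{alg:ct} satisfies $\E[\Reg_T]\le B_T(h)$ and $\Prob(\Reg_T>B_T(h))\le C_0\,p\,e^{-h}$, where
\[
B_T(h)=\sum_{q=1}^p\Big[\frac{\sigma_q}2\sqrt{\bar V_q}\,\log T+C_0K_q\sqrt{h\rho_qT}+C\Big(\sqrt{h\bar V_q\log T}+h\bar V_q\Big)\Big].
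\]
\end{theorem}

\begin{remark}
In \cite{bsg}, the bound \eqref{eq:old} is given with failure probability $1/(2T^2pdn)$ for $T\ge pdn\ge2$. This corresponds to $h=O(\log T)$. With $\bar V=\max_q\bar V_q$, our $\sqrt T$ term is then at most $C_0p\sqrt{\bar VT\log T}/(1-\bar p)$ whatever the costs, and the other terms sum to at most $Cp\bar V\log T$. With equal orientation costs only these other terms remain. Note also that Algorithm \ref{alg:ct} uses the intruder's path only through the counts $M_t$.
\end{remark}

\begin{remark}\label{rem:sparse}
In a large network a path may meet few sensors. Suppose that $\sum_qV^q_{k_qj}\le V_{max}$ for all joint orientations and paths, where $V_{max}\ge1$, and use $\tau=V_{max}T/p$ in \eqref{eq:floor}. Then, with probability at least $1-C_0pe^{-h}$,
\[
\Reg_T\le C\sqrt{hpV_{max}T}+C\sum_{q=1}^p\Big(\sqrt{\bar V_q}\log T+h\bar V_q\Big).
\]
\end{remark}

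\section{Optimality of the Regret Bounds}
In this section, we show that the guarantee $B_T(1)$ cannot be improved. We begin with a single sensor. Say that a game \emph{forces regret} $R$ if there are a prior on $\mu$ and an intruder against which every defender has expected regret at least $R$, averaged over the prior.

\begin{lemma}\label{lem:lower}
Let $p=1$ and $T\ge1$. There is $\alpha_0>0$, depending only on $\nu$, such that each of the following regrets is forced by some game satisfying \eqref{eq:class}:
\begin{enumerate}
\item $\bar V/C$;
\item $(1-C\alpha)\,\frac\sigma2\sqrt{\bar V}\,\log(1+\alpha^3T/40)$, for any given $\alpha\in(0,\alpha_0]$;
\item $\sqrt{\min\{\kappa,\bar V\}T}/C$.
\end{enumerate}
In each case the intruder's strategy depends only on $\mu$ and on past orientations, paths and trial outcomes.
\end{lemma}

Joining such games in series and applying Theorem \ref{thm:upper}, we obtain our main result.

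\begin{theorem}\label{thm:minimax}
Under Assumption 1, for all $p\ge1$, $T\ge1$ and $(\bar V_q,\kappa_q)_{q\le p}$, we have $\Psi_T/C\le\Reg_T^*\le C\Psi_T$, where
\[
\Psi_T=\sum_{q=1}^p\Big(\bar V_q+\sqrt{\bar V_q}\,\log T+\sqrt{\min\{\kappa_q,\bar V_q\}\,T}\Big).
\]
If $\kappa_q=0$ for all $q$, then moreover
\[
\Bigg|\Reg_T^*-\frac{\log T}{2}\sum_{q=1}^p\sqrt{\frac{\bar V_q\,p_{max,q}}{1-p_{max,q}}}\Bigg|\le C\sum_{q=1}^p\Big(\sqrt{\bar V_q\log T}+\bar V_q\Big).
\]
Algorithm \ref{alg:ct} with $h=1$ attains both upper bounds.
\end{theorem}

\begin{remark}[Homogeneous Sensors]
Suppose that all sensors are known to share one detection probability. Let $V_{max}$ bound the total coverage, and let $\kappa$ bound the cost difference between joint orientations. The array is then a single sensor with $d^p$ orientations. Conversely, a single sensor is an array whose other members cover nothing and cost nothing. Theorems \ref{thm:upper} and \ref{thm:minimax} therefore apply with $p=1$, although the convex program now has $d^p$ constraints. The minimax regret in the setting of \cite[Theorem 6]{bsg} is thus of order $V_{max}+\sqrt{V_{max}}\log T+\sqrt{\min\{\kappa,V_{max}\}T}$.
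\end{remark}

\section{Conclusions}
We determined the minimax regret of sensor scheduling with unknown detection probabilities, up to a factor that depends only on the ranges of those probabilities. With equal orientation costs the regret is logarithmic in the worst case, and we found its leading constant. Our lower bounds allow $d$ and $n$ to be chosen freely, and the logarithmic one uses an adaptive intruder who knows the sensors. A particular game or a weaker intruder may admit smaller regret. The sharp constant of the $\sqrt T$ term remains open, as does the case in which the defender sees detections but not misses.

\begin{thebibliography}{99}
\bibitem{bsg} J. Bhargav, S. Sundaram, and M. Ghasemi, ``Sensor scheduling in intrusion detection games with uncertain payoffs,'' in \emph{Learning for Dynamics and Control}, PMLR 283, pp.~606--618, 2025. Theorem numbers refer to arXiv:2504.14725.
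\bibitem{bgs} J. Bhargav, M. Ghasemi, and S. Sundaram, ``A unified framework for joint sensor placement and scheduling for intrusion detection,'' arXiv:2606.19695, 2026.
\bibitem{olo} B. O'Donoghue, T. Lattimore, and I. Osband, ``Matrix games with bandit feedback,'' in \emph{Uncertainty in Artificial Intelligence}, 2021.
\bibitem{mjr} A. Maiti, K. Jamieson, and L. J. Ratliff, ``On the limitations and possibilities of Nash regret minimization in zero-sum matrix games under noisy feedback,'' arXiv:2306.13233.
\bibitem{zhang} Y. Zhang, ``Polylogarithmic Nash regret in matrix games with bandit feedback,'' arXiv:2609.34812, 2026.
\bibitem{ito} S. Ito, H. Luo, A. Maiti, T. Tsuchiya, and Y. Wu, ``Adversarial learning in games with bandit feedback: Logarithmic pure-strategy maximin regret,'' arXiv:2602.06348, 2026.
\bibitem{kb} P. R. Kumar and A. Becker, ``A new family of optimal adaptive controllers for Markov chains,'' \emph{IEEE Transactions on Automatic Control}, vol.~27, 1982.
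\bibitem{hak} E. Hazan, A. Agarwal, and S. Kale, ``Logarithmic regret algorithms for online convex optimization,'' \emph{Machine Learning}, vol.~69, 2007.
\bibitem{kulis} B. Kulis and P. L. Bartlett, ``Implicit online learning,'' in \emph{International Conference on Machine Learning}, 2010.
\bibitem{moss} J.-Y. Audibert and S. Bubeck, ``Minimax policies for adversarial and stochastic bandits,'' in \emph{Conference on Learning Theory}, 2009.
\bibitem{co} A. Cutkosky and F. Orabona, ``Black-box reductions for parameter-free online learning in Banach spaces,'' in \emph{Conference on Learning Theory}, 2018.
\bibitem{am} R. J. Aumann and M. Maschler, \emph{Repeated Games with Incomplete Information}. MIT Press, 1995.
\bibitem{gl} R. D. Gill and B. Y. Levit, ``Applications of the van Trees inequality: A Bayesian Cram\'er--Rao bound,'' \emph{Bernoulli}, vol.~1, 1995.
\bibitem{br} J. Broder and P. Rusmevichientong, ``Dynamic pricing under a general parametric choice model,'' \emph{Operations Research}, vol.~60, 2012.
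\end{thebibliography}

\appendix
\section{Theoretical Proofs}\label{app:proof}

\subsection{Lemma \ref{lem:decouple}}
\begin{proof}
Fix a sensor and omit its index. Put $a_k=(V^qy^\circ)_k$ and $b_k=(V^qy)_k$, and let $k^*$ maximize $\mu a_k-c_k$. Since $x$ minimizes $L(\cdot,y^\circ)$, every $k$ in the support of $x^q$ maximizes $W(a_k)-c_k$.

Both $W$ and $a\mapsto\mu a$ have slope at least $\mu^-$. Comparing with an orientation that maximizes $a_{k'}$, we get $\mu^-(\max_{k'}a_{k'}-a_k)\le\kappa$ for $k=k^*$ and for all $k$ in the support. As all $a_{k'}$ lie in $[0,\bar V]$, these orientations satisfy
\begin{equation}\label{eq:window}
g\le a_k\le g+\rho .
\end{equation}
For $k$ in the support, its optimality and the convexity of $W$ give
\[
c_k-c_{k^*}\le W(a_k)-W(a_{k^*})\le P(a_k)(a_k-a_{k^*}).
\]
The first-order condition for $y^\circ$ to maximize $L(x,\cdot)$ is
\[
r^\top(y^\circ-y)\le\sum_q\sum_kx_k^qP(a_k)(b_k-a_k).
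\]
Finally, $V_A^*\ge\min_i(Ay^\circ)_i=\sum_q(c_{k^*}-\mu a_{k^*})-r^\top y^\circ$. Combining these three inequalities,
\[
x^\top Ay-V_A^*\le\sum_q\sum_kx^q_k\,(P(a_k)-\mu)(b_k-a_{k^*}).
\]
Now write
\begin{equation}\label{eq:split}
(P(a_k)-\mu)(b_k-a_{k^*})=(w-\mu)(b_k-g)+(\mu-w)(a_{k^*}-g)+(P(a_k)-w)(b_k-a_{k^*}).
\end{equation}
By \eqref{eq:window}, we have $0\le a_{k^*}-g\le\rho$ and $0\le P(a_k)-w\le w'-w$. The last two terms of \eqref{eq:split} are therefore at most $\rho(\mu-w)_+$ and $(w'-w)b_k$. Averaging over $k$ and summing over $q$ proves the lemma.
\end{proof}

\subsection{Theorem \ref{thm:upper}}
\begin{proof}
We bound the contribution of one sensor to the right side of Lemma \ref{lem:decouple}, summed over the rounds. We omit $q$ and write $V=\bar V_q$. Let $\mathcal F_t$ be generated by the rounds before $t$ together with $x_t$ and $y_t$, so that $m_t=\E[M_t\mid\mathcal F_t]$. The active rounds form a possibly empty interval $\mathcal T=\{t_0,\dots,T\}$, and the event $\{t\in\mathcal T\}$ belongs to $\mathcal F_t$.

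\medskip\noindent\textbf{Decomposition.}
In an active round put $\delta_t=\zeta_t-\mu$. Since $w_t=\max\{\ell_t,\zeta_t\}$ and $g_t\ge0$, checking the two values of $\chi_t$ gives
\[
(w_t-\mu)(m_t-g_t)\le(\chi_tm_t-g_t)\delta_t+m_t(\ell_t-\mu)_+ .
\]
In an inactive round $w_t=w'_t=\ell_t=\mu^+$, and the left side is at most $m_t(\ell_t-\mu)_+$. Put $f_t=(\ell_t-\mu)_++w_t'-w_t\in[0,2\mu^+]$. As $w_t\ge\ell_t$, the contribution of the sensor is at most
\begin{equation}\label{eq:terms}
\underbrace{\sum_{t\in\mathcal T}(\chi_tm_t-g_t)\delta_t}_{\text{Term-I}}+\underbrace{\rho\sum_{t\in\mathcal T}(\mu-\ell_t)_+}_{\text{Term-II}}+\underbrace{\sum_{t=1}^Tm_tf_t}_{\text{Term-III}} .
\end{equation}

\medskip\noindent\textbf{Counting and concentration.}
If the $N$th trial occurs in an active round $t$, then $1\le N-V\le N_t$. Hence every nonincreasing $F\ge0$ satisfies
\begin{equation}\label{eq:count}
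\sum_{t\in\mathcal T}M_tF(N_t)\le\sum_{N\ge1}F(N).
\end{equation}
For $t\in\mathcal T$ let $u_t=M_t/N_t\in[0,1]$. We have $u_t^2\le2V(1/N_t-1/N_{t+1})$ and $u_t\le\log(N_{t+1}/N_t)+u_t^2/2$. Since $N_{t_0}\ge V$ and $N_{T+1}\le VT$,
\begin{equation}\label{eq:usum}
\sum_{t\in\mathcal T}u_t^2\le2,\qquad\sum_{t\in\mathcal T}u_t\le1+\log T .
\end{equation}

Realize the trials as an infinite i.i.d.\ sequence that is revealed in order. Let $S_N$ be the number of detections in the first $N$ trials minus $Np_{detect}$. For real $v>0$, put $\mathcal E(v)=\sup_{N\ge v}|S_N|/N$. By Hoeffding's lemma, $\exp(\pm4aS_N-2a^2N)$ are supermartingales. The maximal inequality for nonnegative supermartingales gives
\begin{equation}\label{eq:tail}
\Prob(\mathcal E(v)>a)\le2e^{-2va^2}\qquad(a>0).
\end{equation}
By the mean value theorem, $s_t=\hat\mu_t-\mu$ satisfies $|s_t|\le K|S_{N_t}|/N_t\le K\mathcal E(N_t)$.

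Let $H=V\mathcal E(V)^2+\sum_{N\ge1}\mathcal E(N)^4$. We claim that
\begin{equation}\label{eq:H}
\E[H]\le3,\qquad\Prob(H>C_0h)\le C_0e^{-h}.
\end{equation}
Integrating \eqref{eq:tail} gives $\E[\mathcal E(v)^2]\le1/v$ and $\E[\mathcal E(v)^4]\le1/v^2$, which proves the first bound. Also by \eqref{eq:tail}, outside an event of probability $C_0e^{-h}$ we have $V\mathcal E(V)^2\le h$ and $\mathcal E(2^ih)\le2^{-i/3}$ for all $i\ge0$. Since $\mathcal E\le1$, we then have $H\le2h+\sum_{i\ge0}(2^ih+1)2^{-4i/3}\le C_0h$.

\medskip\noindent\textbf{Term-I: one round.}
We use the potential $\Phi_t=\frac\lambda2N_t(z_t-\mu)^2$. Fix an active round, condition on $\mathcal F_t$, and omit $t$ where possible. Define
\[
b=e^s-1-s,\qquad \xi=e^{\hat\mu}(Z-Me^{-\mu}),\qquad G=\chi M/\lambda+\beta Mb .
\]
Then $|\delta|,|s|\le\mu^+$ and $0\le b\le Cs^2$, and \eqref{eq:update} reads
\begin{equation}\label{eq:rec}
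z_{t+1}-\mu=(1-\beta u)\delta-(G+\beta\xi)/N .
\end{equation}
Let $\E'$ denote expectation given $\mathcal F_t$ and $M$. Under this conditioning, $\xi$ is a sum of $M$ independent centered variables, each with range of length at most $K$. Its variance is $\E'\xi^2=Me^{2s}(e^\mu-1)\le Me^{2s}\sigma^2$.

The projection defining $\zeta$ satisfies $(z+g/(\lambda N)-\zeta)(\mu-\zeta)\le0$. Consequently,
\begin{equation}\label{eq:prox}
-g\delta\le\lambda N(\zeta-z)(\mu-\zeta)\le\Phi_t-\tfrac\lambda2N\delta^2 .
\end{equation}
Put
\[
\phi=(1+u)(1-\beta u),\qquad Q=\gamma\lambda M\delta^2/8,\qquad\Gamma=u^2+Ms^4 .
\]
As $u\in[0,1]$ and $\beta\in[\frac12,1]$, we have $|1-\phi|\le u$ and $(1+u)(1-\beta u)^2\le e^{-2\gamma u}\le1-\gamma u$. We square \eqref{eq:rec}, multiply by $\frac\lambda2N_{t+1}=\frac\lambda2N(1+u)$, and use \eqref{eq:prox} to obtain
\begin{equation}\label{eq:drift}
\begin{aligned}
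(\chi m-g)\delta+\Phi_{t+1}-\Phi_t\le{}&\chi(m-M)\delta-4Q+(1-\phi)\chi M\delta\\
&-\lambda\phi\beta\delta(Mb+\xi)+\frac{\lambda(1+u)}{2N}(G+\beta\xi)^2 .
\end{aligned}
\end{equation}

We use $M\le V=\sigma^2\lambda^2/4$ repeatedly. By the arithmetic-geometric mean inequality,
\[
|(1-\phi)\chi M\delta|+|\lambda\phi\beta\delta Mb|\le2Q+\frac{2Mu^2}{\gamma\lambda}+\frac{8\lambda Mb^2}\gamma\le2Q+\frac{C\lambda\Gamma}\gamma .
\]
Next,
\[
G^2\le(1+\gamma)\frac{\sigma^2M}4+\Big(1+\frac1\gamma\Big)M^2b^2,\qquad \beta^2\E'\xi^2\le M\Big(\frac{\sigma^2}4+C\gamma+C|s|\Big).
\]
We also have $u|s|\le\gamma u+us^2/\gamma\le\gamma u+\Gamma/\gamma$, because either $u=0$ or $M\ge1$. Hence
\[
\frac{\lambda(1+u)}{2N}\big(G^2+\beta^2\E'\xi^2\big)\le\frac{\lambda\sigma^2}4u+C\lambda\Big(\gamma u+\frac\Gamma\gamma\Big).
\]
Since $\lambda\sigma^2/4=\sigma\sqrt V/2$, inequality \eqref{eq:drift} gives
\begin{equation}\label{eq:onestep}
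(\chi m-g)\delta+\Phi_{t+1}-\Phi_t\le\frac{\sigma\sqrt V}2u+C\lambda\Big(\gamma u+\frac\Gamma\gamma\Big)+\sum_{i=1}^4X^{(i)},
\end{equation}
where
\begin{align*}
X^{(1)}&=\chi(m-M)\delta-Q,& X^{(2)}&=-\lambda\phi\beta\delta\xi-Q,\\
X^{(3)}&=\frac{\lambda(1+u)\beta}NG\xi-\lambda\Gamma,& X^{(4)}&=\frac{\lambda(1+u)\beta^2}{2N}(\xi^2-\E'\xi^2)-\lambda\Gamma .
\end{align*}

\medskip\noindent\textbf{Term-I: the fluctuations.}
Let $\eta^{-1}=C_1(V+\lambda/\gamma)$, where $C_1$ is sufficiently large in terms of $\nu$. Thus $\eta V\le1/C_1$ and $\eta\lambda\le\gamma/C_1$. We show that $\E[e^{\eta X^{(i)}}\mid\mathcal F_t]\le1$ for each $i$.

For $i=1$, let $v=\eta\chi\delta M$. Then $|v|\le\frac12$. Also $v^2\le\eta Q$, because $\eta V=\eta\sigma^2\lambda^2/4\le\gamma\lambda/8$. From $e^{-v-v^2}\le1-v$ we obtain
\[
\E[e^{\eta X^{(1)}}\mid\mathcal F_t]\le e^{\eta\chi\delta m}(1-\eta\chi\delta m)\le1 .
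\]

For $i=2,3$, we use Hoeffding's lemma in the form $\log\E'e^{\theta\xi}\le\theta^2K^2M/8$. Since $\phi\le2$ and $MG^2/N^2\le2u^2M/\lambda^2+2u^2Mb^2\le C\Gamma$, it gives
\[
\log\E'e^{\eta X^{(2)}}\le\tfrac12\eta^2\lambda^2K^2M\delta^2-\eta Q\le0,\qquad
\log\E'e^{\eta X^{(3)}}\le C\eta^2\lambda^2\Gamma-\eta\lambda\Gamma\le0 .
\]

For $i=4$, integrating Hoeffding's tail bound gives $\E'\xi^{2k}\le2\,k!\,(K^2M/2)^k$. Summing the exponential series, we get
\[
\log\E'e^{\theta(\xi^2-\E'\xi^2)}\le\theta^2K^4M^2\qquad\text{if }\theta\ge0\text{ and }\theta K^2M\le1 .
\]
We apply this with $\theta=\eta\lambda(1+u)\beta^2/(2N)$, for which $\theta M\le\eta\lambda u$. It follows that $\log\E'e^{\eta X^{(4)}}\le\eta^2\lambda^2K^4u^2-\eta\lambda\Gamma\le0$.

Set $X^{(i)}_t=0$ in inactive rounds. Iterating the conditional bounds gives $\E\exp(\eta\sum_tX_t^{(i)})\le1$. By Jensen's and Markov's inequalities, $\sum_tX^{(i)}_t$ has nonpositive mean, and it exceeds $h/\eta$ with probability at most $e^{-h}$.

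\medskip\noindent\textbf{Term-I: summation.}
If $\mathcal T$ is nonempty, then $V\le N_{t_0}<2V$ and $z_{t_0}=\hat\mu_{t_0}$, so $\Phi_{t_0}\le\lambda K^2H$. By \eqref{eq:count} and \eqref{eq:usum}, we have $\sum_{t\in\mathcal T}\Gamma_t\le2+K^4H$. Summing \eqref{eq:onestep} and using $\Phi_{T+1}\ge0$, we get
\[
\text{Term-I}\le\frac{\sigma\sqrt V}2(1+\log T)+C\lambda\Big(\gamma(1+\log T)+\frac{1+H}\gamma\Big)+\sum_{i=1}^4\sum_{t=1}^TX_t^{(i)} .
\]
This also holds when $\mathcal T$ is empty. Both $\gamma(1+\log T)$ and $h/\gamma$ are at most $2\sqrt{h(h+\log T)}$. By \eqref{eq:H}, the bound
\begin{equation}\label{eq:termI}
\text{Term-I}\le\frac{\sigma\sqrt V}2\log T+C\big(\sqrt{hV\log T}+hV\big)
\end{equation}
therefore holds in expectation, and also with probability at least $1-C_0e^{-h}$.

\medskip\noindent\textbf{Term-II.}
This term vanishes if $\rho=0$. Otherwise let
\[
U=\sup_{N\ge1}\Big(\frac{|S_N|}{\epsilon N}-(\tau/N)^{3/4}\Big)_+ .
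\]
Apply \eqref{eq:tail} on each block $2^{i-1}\tau\le N<2^i\tau$, $i\in\mathbb Z$. Since $\epsilon^2\tau=h$, for $v\ge1$ we get
\[
\Prob(U>v)\le2\sum_{i\in\mathbb Z}\exp\big(-h2^i(2^{-3i/4}+v)^2\big)\le2\sum_{i\in\mathbb Z}\exp\big(-h(2^{-i/2}+2^iv^2)\big).
\]
Here $2^{-i/2}+2^iv^2\ge\max\{2^{|i|/2},v^{2/3}\}$. Therefore $\Prob(U>1)\le C_0e^{-h}$ and $\Prob(U>v)\le C_0\exp(-v^{2/3}/2)$, and the latter gives $\E[U]\le C_0$. As $\mu\in[\mu^-,\mu^+]$, definition \eqref{eq:floor} yields
\begin{equation}\label{eq:under}
(\mu-\ell_t)_+\le K\epsilon(U+2).
\end{equation}
Thus Term-II is at most $K(U+2)\sqrt{h\rho T}$.

\medskip\noindent\textbf{Term-III.}
We first bound $\sum_tM_tf_t$. The inactive rounds contain fewer than $2V$ trials, so they contribute at most $2V\mu^+$. In active rounds $w_t'-w_t\le\rho/(\lambda N_t)$. By \eqref{eq:usum}, together with $\rho\le V$ and $\sigma\le K$,
\begin{equation}\label{eq:slope}
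\sum_{t\in\mathcal T}M_t(w'_t-w_t)\le\frac{\sigma\rho}{2\sqrt V}(1+\log T)\le K\sqrt{\rho T}.
\end{equation}
It remains to bound $D=\sum_{t\in\mathcal T}M_t(\ell_t-\mu)_+$, which is zero if $\rho=0$. For $\rho>0$ we have
\[
(\ell_t-\mu)_+\le K(\mathcal E(N_t)-\epsilon)_++K\epsilon\big((\tau/N_t)^{3/4}-1\big)_+ .
\]
Comparison with an integral gives $\sum_{N\ge1}((\tau/N)^{3/4}-1)_+\le3\tau$. By \eqref{eq:tail},
\[
\sum_{N\ge1}\E(\mathcal E(N)-\epsilon)_+\le\int_\epsilon^\infty\sum_{N\ge1}2e^{-2Na^2}\,da\le\int_\epsilon^\infty\frac{da}{a^2}=\frac1\epsilon\le\epsilon\tau .
\]
On the event $\{U\le1\}$ we also have $(\ell_t-\mu)_+\le K\epsilon((2^{4/3}\tau/N_t)^{3/4}-1)_+$. Applying \eqref{eq:count} to the two bounds on $(\ell_t-\mu)_+$, we obtain
\begin{equation}\label{eq:over}
\E[D]\le4K\sqrt{h\tau},\qquad D\le8K\sqrt{h\tau}\ \text{ on }\{U\le1\}.
\end{equation}

Since $f_t$ is $\mathcal F_t$-measurable, Term-III has the same mean as $\sum_tM_tf_t$. For the tail, let $Y_t=M_tf_t/(2V\mu^+)\in[0,1]$. From $e^{-Y_t}\le1-Y_t/2$ we get $\E\exp\sum_t(\frac12\E[Y_t\mid\mathcal F_t]-Y_t)\le1$. So with probability at least $1-e^{-h}$, Term-III is at most $2\sum_tM_tf_t+4V\mu^+h$.

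We conclude that the sum of Terms II and III is at most $C_0K\sqrt{h\rho T}+ChV$, in expectation and with probability at least $1-C_0e^{-h}$. Adding \eqref{eq:termI}, summing over the sensors and taking a union bound proves the theorem.
\end{proof}

\subsection{Remark \ref{rem:sparse}}
\begin{proof}
Inequalities \eqref{eq:termI}--\eqref{eq:over} and the tail bound for $U$ hold for any $\tau>0$. The middle term of \eqref{eq:split} vanishes if $\rho=0$, and is at most $a_{k^*}(\mu-\ell_t)_+$ otherwise. The sum of $a_{k^*}$ over the sensors is the coverage of one joint orientation against $y_t^\circ$, so it is at most $V_{max}$.

Suppose that $U\le1$ for every sensor with $\rho>0$. By \eqref{eq:under}, the sum of all Terms II can then be replaced by $C\epsilon V_{max}T=C\sqrt{hpV_{max}T}$. By \eqref{eq:over}, the quantities $D$ sum to at most $Cp\sqrt{h\tau}=C\sqrt{hpV_{max}T}$. The first inequality in \eqref{eq:slope} contributes at most $C\sqrt V(1+\log T)$ per sensor. The rest of the proof of Theorem \ref{thm:upper} is unchanged.
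\end{proof}

\subsection{Lemma \ref{lem:lower}}
\begin{proof}
Write $V=\bar V$. Each game below is played on internally disjoint paths between two terminals, with $V$ interior nodes on each path.

\medskip\noindent\textbf{A game with equal orientation costs.}
Let $d=n\ge2$, let $0<\omega\le\mu^+-\mu^-$, and put $\mu_0=\mu^+-\omega$. Orientation $k$ is free and covers the interior of path $k$. The path costs are $r_1=0$ and $r_j=\mu_0V$ for $j\ge2$. Thus
\[
A_{kj}=-\mu V\mathbf 1\{k=j\}-\mu_0V\mathbf 1\{j\ne1\}.
\]
For $\mu\in[\mu_0,\mu^+]$, the value is $V_A^*=-V(\mu+(d-1)\mu_0)/d$. Indeed, the uniform $y$ gives this payoff against every orientation. The strategy with $x_k=(1-\mu_0/\mu)/d$ for $k\ge2$, and the remaining mass on $k=1$, gives it against every path.

Fix a prior on $[\mu_0,\mu^+]$ and a number $0<a\le1/(d\omega)$. Let $\E_t$ and $\mathrm{Var}_t$ refer to the posterior given the orientations, paths and outcomes before round $t$. The intruder plays
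\[
y_t(1)=\frac1d+b_t,\qquad y_t(j)=\frac1d-\frac{b_t}{d-1}\quad(j\ge2),\qquad b_t=a\Big(\frac{\E_t[\mu^2]}{\E_t[\mu]}-\mu\Big).
\]
This is a distribution, since $|b_t|\le a\omega\le1/d$. The definition is recursive in $t$. It does not depend on the defender's policy, whose probabilities cancel in Bayes' rule.

With $\iota_1=1$ and $\iota_k=-1/(d-1)$ for $k\ge2$, we have
\[
(Ay_t)_k-V_A^*=Vb_t(\mu_0-\iota_k\mu).
\]
By construction, $\E_t[\mu b_t]=0$ and $\E_t[b_t]=a\,\mathrm{Var}_t(\mu)/\E_t[\mu]$. The defender's orientation is conditionally independent of $\mu$ given the history. Hence every defender has
\begin{equation}\label{eq:bayes}
\E[\Reg_T]\ge\frac{\mu_0}{\mu^+}\,Va\sum_{t=1}^T\E[\mathrm{Var}_t(\mu)].
\end{equation}

\medskip\noindent\textbf{Part 1.}
Take $d=2$, $\omega=\mu^+-\mu^-$, $a=1/(2\omega)$, and the uniform prior on $\{\mu^-,\mu^+\}$. The first term of \eqref{eq:bayes} is $\mu^-\omega V/(8\mu^+)\ge V/C$, and the others are nonnegative.

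\medskip\noindent\textbf{Part 2.}
Let $\alpha\le\alpha_0=\min\{\frac12,\nu^{3/2}\}$, and take
\[
d=\lceil1/\alpha\rceil,\qquad\omega=\frac{\alpha\sigma}{\sqrt V},\qquad a=\frac{\sqrt V}{d\sigma}.
\]
Then $\omega\le\nu\le\mu^+-\mu^-$ and $a\omega=\alpha/d$, so every $y_t(j)$ lies in $[(1-\alpha)/d,(1+\alpha)/d]$. We use the prior density $f(\mu)=\frac2\omega\sin^2(\pi(\mu-\mu_0)/\omega)$, for which $\mathcal I_0=\int(f')^2/f=4\pi^2/\omega^2$.

We apply the van Trees inequality \cite{gl} in the following form. Suppose that the prior density is continuously differentiable on a compact interval and vanishes at its endpoints. Suppose also that the observation takes finitely many values, with positive probabilities that are continuously differentiable in $\mu$, and has Fisher information at most $\mathcal J$ for every $\mu$. Then every estimator of $\mu$ has mean squared error, averaged over the prior, at least $1/(\mathcal I_0+\mathcal J)$.

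The history before round $t$ is such an observation, after we discard histories that the defender never generates. Its Fisher information is the sum of the expected conditional informations of its entries. The orientations contribute nothing. Given the past, $\partial b_t/\partial\mu=-a$, so a path contributes
\[
\sum_j\frac{(\partial_\mu y_t(j))^2}{y_t(j)}\le\frac{da^2}{1-\alpha}\cdot\frac d{d-1}\le\frac{V}{(1-\alpha)^2d\sigma^2}.
\]
A trial has information $1/(e^\mu-1)\le(1+C\alpha)/\sigma^2$, and a round has at most $(1+\alpha)V/d$ trials in conditional expectation. The information per round is therefore at most $\mathcal I=(1+C\alpha)\,2V/(d\sigma^2)$. Applying the inequality to the posterior mean, we get
\[
\sum_{t=1}^T\E[\mathrm{Var}_t(\mu)]\ge\sum_{t=1}^T\frac1{\mathcal I_0+(t-1)\mathcal I}\ge\frac1{\mathcal I}\log\Big(1+\frac{T\mathcal I}{\mathcal I_0}\Big).
\]
Part 2 now follows from \eqref{eq:bayes}, because
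\[
\frac{Va}{\mathcal I}=\frac{\sigma\sqrt V}{2(1+C\alpha)},\qquad\frac{\mathcal I}{\mathcal I_0}\ge\frac{\alpha^2}{2\pi^2d}\ge\frac{\alpha^3}{40},\qquad\frac{\mu_0}{\mu^+}\ge1-C\alpha .
\]

\medskip\noindent\textbf{Part 3.}
We may assume $\kappa>0$. Put $\rho'=\min\{V,\kappa/\mu^+\}$. Take $(v,n)=(\lfloor\rho'\rfloor,1)$ if $\rho'\ge1$, and $(v,n)=(1,\lceil1/\rho'\rceil)$ otherwise. Then $u=v/n$ lies in $[\rho'/2,\rho']$, so it suffices to force regret $\sqrt{uT}/C$. If $uT<1$, this follows from Part 1. Assume that $uT\ge1$.

Let $\mu_1=(\mu^-+\mu^+)/2$. There are $n$ paths, all of cost zero. One orientation is \emph{idle}: it is free and covers nothing. For each path there is an orientation that covers $v$ of its interior nodes and costs $\mu_1u\le\kappa$. The intruder plays uniformly. Every non-idle orientation then has expected loss $u(\mu_1-\mu)$. The uniform mixture of these orientations has the same loss against every path, so $V_A^*=\min\{0,u(\mu_1-\mu)\}$.

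Let $\mu=\mu_1\pm\Delta$ with equal probabilities, where $\Delta=1/(C_2\sqrt{uT})$ and $C_2$ is sufficiently large in terms of $\nu$. Both values are admissible. The regret in each round is nonnegative. It equals $u\Delta$ when the defender is idle under $\mu_1+\Delta$, or is not idle under $\mu_1-\Delta$.

The expected number of trials is at most $uT$. By the chain rule, the relative entropy between the two laws of the history is at most $C\Delta^2uT\le\frac12$. By Pinsker's inequality, their total variation distance is at most $\frac12$. The defender therefore errs with probability at least $\frac14$ in each round, and $\E[\Reg_T]\ge Tu\Delta/4=\sqrt{uT}/(4C_2)$.
\end{proof}

\subsection{Theorem \ref{thm:minimax}}
\begin{proof}
The upper bounds follow from Theorem \ref{thm:upper} with $h=1$, since $\rho_q\le C\min\{\kappa_q,\bar V_q\}$.

For the lower bounds, choose for each $q$ a game from Lemma \ref{lem:lower} that forces regret $R_q$. Duplicate orientations, if necessary, so that all sensors have the same number. Join the graphs in series, with sensor $q$ covering nodes only in the $q$th graph. A path is now a tuple of paths, and we let its cost be the sum of their costs. The payoff is the sum of the component payoffs, and so the value is the sum of the component values.

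Draw the $\mu_q$ independently from their priors, and let the intruder run the component strategies independently. Fix $q$. The defender's play in component $q$ is a randomized policy for that component alone, because the other components can be simulated with randomness independent of $\mu_q$ and of the noise in component $q$. The expected regret in component $q$ is thus at least $R_q$. Hence $\Reg^*_T\ge\sum_qR_q$.

Fix $\alpha_1\in(0,\alpha_0]$, depending only on $\nu$, such that the factor $1-C\alpha_1$ in Part 2 of Lemma \ref{lem:lower} is at least $\frac12$. We have $\log(1+\theta T)\ge\theta\log(1+T)$ for $\theta\in[0,1]$, so Part 2 with $\alpha=\alpha_1$ forces regret $\sqrt{\bar V_q}\log T/C$. Choosing for each sensor the best of the three parts gives $\Reg_T^*\ge\Psi_T/C$.

Finally, for $T\ge3$, Part 2 with $\alpha=\alpha_1/\log T$ gives
\[
R_q\ge\frac{\sigma_q}2\sqrt{\bar V_q}\,\log T-C\sqrt{\bar V_q}\,(1+\log\log T).
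\]
This proves the lower half of the second assertion for $T\ge3$. For $T\le2$ it follows from $\Reg_T^*\ge0$.
\end{proof}

\end{document}
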